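# A pigeonhole proof of the lifting theorem for Gaussian relay networks, with a corrected constant

Claude

*Autonomous unpublished manuscript*

*Abstract*—Anand and Kumar showed that any code for the discrete superposition model of a Gaussian relay network, with one source and one destination, can be pruned into a code for the Gaussian network. The loss in rate is bounded in terms of the number $M+1$ of nodes alone. We give a short proof that uses no typical sequences, entropy estimates or random coding. We color the lattice of received blocks so that nearby points get different colors, and keep the largest set of messages that produce the same colors throughout the network. One argument covers all topologies, and the loss is at most $2M\log(15M+9)$ bits.

The loss printed in the original theorem is $M(\log(12M-2)+11)$. Our proof recovers this value when $M\le100$, and more generally when there are at most $10M^{3/2}$ links. No proof can recover it for all networks: we give a counterexample with $M=2^{28}$, and show that the worst-case loss is $(2+o(1))M\log M$.

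## I. Introduction

A deterministic model of a wireless network is most useful when its codes can be carried back to the noisy network. Anand and Kumar [1, Theorem 3.1] established this for the discrete superposition model. The source keeps only some of its codewords. Every other node recovers the signal it would have received in the model, and then acts as the original code prescribes. The cost in rate does not depend on the channel gains.

This note proves that result by counting. A node can recover its noiseless signal if the candidates for that signal are far apart. One application of the pigeonhole principle makes the candidates far apart at all nodes and all times simultaneously.

The statement needs one correction. The loss in [1] is $M\kappa_0$, where

$$\kappa_0:=\log(12M-2)+11. \tag{1}$$

The term $\log(12M-2)$ is meant to bound the entropy of a complex integer whose real and imaginary parts each have $6M-1$ possible values. Such an integer has $(6M-1)^2$ possible values, not $2(6M-1)$, so that count gives $2\log(6M-1)+11$ in place of $\kappa_0$. Section V shows that the theorem is in fact false with $\kappa_0$ for some large networks.

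We prove the theorem for all networks with $\kappa=2\log(15M+9)$. This is at least six bits below the repaired value for every $M$, and it is below $\kappa_0$ for $M\le100$.

### A. Summary of previous work

Deterministic approximation of Gaussian relay networks goes back to Avestimehr, Diggavi and Tse [2]. The capacity of the discrete superposition model was compared with the Gaussian capacity in [3].

The closest work is [1], together with its longer version [4] and its adaptation to broadcast networks by Kannan, Raja and Viswanath [5]. All three select a random fraction of the typical received sequences at each node, estimate how many codewords survive all the selections, and decode by joint typicality. In [1], the estimate proceeds node by node, and networks without layers require a modified construction. Muralidhar and Kumar [6] obtain an interface by plain quantization, but for a different model that is not noiseless.

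From [1] we take the architecture of the lifted code, the interleaving of copies, and the idea that pruning can replace a genie. Our other ingredients are also classical. The greedy construction and ball count are those of the Gilbert bound [7]. Sending a color to resolve a receiver's ambiguity is due to Witsenhausen [8]. Restricting a code to the messages on which a side signal takes one fixed value is a standard device in work on edge removal [9], [10]. The contribution here is to combine these into a proof of the lifting theorem, and to find the leading term of the worst-case loss.

## II. Model

### A. System model

The nodes are $0,1,\dots,M$, with source $0$ and destination $M$. The links form a directed graph without self-loops, in which cycles are allowed. Node $j$ has a set $\mathcal N(j)$ of $d_j\le M$ in-neighbors and receives

$$y_j=\sum_{i\in\mathcal N(j)}h_{ij}x_i+z_j .$$

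The gains $h_{ij}$ are complex and known. The noises are $\mathcal{CN}(0,1)$, independent across nodes and time. Each node has average power at most $1$. Links into the source are not used and are deleted, so there are $\sum_{j\ge1}d_j\le M^2$ links. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

### B. Discrete superposition model

Let $[u]$ denote $u\in\mathbb C$ with its real and imaginary parts truncated toward zero, so that $|u-[u]|<\sqrt2$. Put $h'_{ij}=[h_{ij}]$. In the model, node $j$ receives

$$y'_j=\sum_{i\in\mathcal N(j)}[h'_{ij}x_i]\ \in\ \mathbb Z[\imath].$$

The input alphabet $\mathcal X$ consists of the numbers with real and imaginary parts in $\{0,2^{-p},\dots,1-2^{-p}\}$. Here $p$ is the largest value of $\lfloor\log|a|\rfloor$ as $a$ ranges over the nonzero real and imaginary parts of the gains.

The lifting proof uses only that $\mathcal X$ lies in the unit square, so it also covers the rescaled alphabet of [4]. With $c:=(1+\imath)/2$, this gives

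$$|x-c|\le 1/\sqrt2\qquad\text{for all }x\in\mathcal X. \tag{2}$$

A code of length $N$ and rate $R$ consists of:

- a set $\mathcal W$ of $2^{NR}$ messages, each with a source codeword in $\mathcal X^N$;
- maps $f_{j,t}:\mathbb Z[\imath]^{t-1}\to\mathcal X$, which give the transmission of node $j\ge1$ at time $t$ from its earlier receptions;
- a decoder $g:\mathbb Z[\imath]^N\to\mathcal W$ at the destination.

Every signal in the model is a function of the message. As in [1], we may therefore take the code to have zero error. If its average error probability is $\delta<1$, we delete the messages that are decoded wrongly. This costs $\frac1N\log\frac1{1-\delta}$ in rate, which vanishes along any reliable sequence of codes.

## III. Lifting a code to the Gaussian network

Fix a zero-error code and an integer $n\ge1$. Run $n$ copies of the code side by side in the model, on a message $\mathbf w\in\mathcal W^n$. The $n$ symbols that node $j$ receives at time $t$ form a block $\mathbf y'_j(t,\mathbf w)\in\mathbb Z[\imath]^n$.

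**Coloring the received blocks.** For $1\le j\le M$, let

$$r_j:=2.5\,d_j+1.1 .$$

List the points of $\mathbb Z[\imath]^n$ in a sequence. Give each point in turn the least positive integer not already given to a point within distance $2r_j\sqrt n$ of it. Call this coloring $\chi_j$. Distinct points of the same color are more than $2r_j\sqrt n$ apart.

**Pruning the messages.** The *signature* of $\mathbf w$ is the array of colors

$$\Big(\chi_j\big(\mathbf y'_j(t,\mathbf w)\big)\Big)_{1\le j\le M,\ 1\le t\le N}.$$

Let $\mathcal C_G$ be a largest set of messages with a common signature, and put

$$\mathcal S_{j,t}:=\{\mathbf y'_j(t,\mathbf w):\mathbf w\in\mathcal C_G\}.$$

Each $\mathcal S_{j,t}$ is finite, and all its points have the same color under $\chi_j$.

**Operating the Gaussian network.** The message set is $\mathcal C_G$. There are $N$ rounds, each of $n$ channel uses. Round $t$ proceeds as follows.

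1. The source takes the $t$-th symbols of its $n$ codewords. Each node $j\ge1$ obtains $n$ symbols by applying $f_{j,t}$, copy by copy, to the blocks it decoded in earlier rounds.
2. Each node transmits its symbols, with $c$ subtracted from each.
3. Each node $j\ge1$ adds the constant $c\sum_{i\in\mathcal N(j)}h'_{ij}$ to every received symbol. It decodes the resulting block $\tilde{\mathbf y}_j(t)$ to a nearest point of $\mathcal S_{j,t}$.

After round $N$, the destination applies $g$ to each copy.

This is the digital interface of [1]: the source codebook is pruned, and the relay maps and final decoder are unchanged. We have changed the choice of the decoding sets and the rule for decoding to them. The fixed shift by $c$ is there because a symbol of $\mathcal X$ can have power close to $2$.

*Theorem 3.1:* Take any Gaussian relay network as in Section II, and any zero-error code of length $N$ and rate $R$ for its discrete superposition model. For every $n\ge1$, the lifted code satisfies the power constraint and has rate at least

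$$R-\sum_{j=1}^M2\log(15d_j+9)\ \ge\ R-M\kappa,\qquad \kappa:=2\log(15M+9).$$

Each message is decoded wrongly with probability at most $23MN/n$, which tends to $0$ as $n\to\infty$.

*Corollary 3.2:* If the network has at most $10M^{3/2}$ links, and in particular if $M\le100$, the lifted code has rate at least $R-M\kappa_0$.

*Theorem 3.3:* There is a network with $M=2^{28}$, and a zero-error code of some rate $R$ for its discrete superposition model, such that the Gaussian capacity is less than $R-M\kappa_0$. As $M\to\infty$, there are networks and codes for which the Gaussian capacity is at most $R-(2-o(1))M\log M$.

## IV. Proof of Theorem 3.1

In the language of the genie in [1], node $j$ could decode its noiseless block if it were told the block's color. On $\mathcal C_G$ the genie would always say the same thing, so it is not needed.

### A. The proof

*1) Number of colors:* Let $K_j$ be the number of points of $\mathbb Z[\imath]^n$ within distance $2r_j\sqrt n$ of the origin. Every lattice point has $K_j-1$ others within that distance, so $\chi_j$ uses at most $K_j$ colors.

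Center a unit cube of $\mathbb R^{2n}$ at each of these $K_j$ points. The cubes have disjoint interiors and lie in the ball of radius $(2r_j+1/\sqrt2)\sqrt n\le(5d_j+3)\sqrt n$. A ball of radius $s$ in $\mathbb R^{2n}$ has volume $\pi^ns^{2n}/n!$. Since $n!\ge(n/e)^n$ and $\pi e<9$,

$$K_j\le(\pi e)^n(5d_j+3)^{2n}\le(15d_j+9)^{2n}.$$

*2) Rate and power:* There are $2^{nNR}$ messages and at most $\prod_jK_j^N$ signatures. By the pigeonhole principle,

$$\frac{\log|\mathcal C_G|}{nN}\ \ge\ R-\sum_{j=1}^M2\log(15d_j+9).$$

By (2), every transmitted symbol has power at most $1/2$, whether or not decoding errors occur.

*3) Distance between the two channels:* Suppose each node $i$ transmits $x_i-c$ with $x_i\in\mathcal X$. Let $y'_j$ be the output of the model for the inputs $x_i$. The shifted Gaussian output is then $\tilde y_j=y'_j+v_j+z_j$, where

$$v_j=\sum_{i\in\mathcal N(j)}\Big((h_{ij}-h'_{ij})(x_i-c)+\big(h'_{ij}x_i-[h'_{ij}x_i]\big)\Big).$$

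By (2), each summand has modulus at most $1+\sqrt2<2.5$. Hence $|v_j|\le2.5\,d_j$.

*4) Decoding:* Let $\mathbf w\in\mathcal C_G$ be sent, and suppose that the noise blocks satisfy

$$\|\mathbf z_j(t)\|\le1.1\sqrt n\qquad\text{for all }1\le j\le M,\ 1\le t\le N. \tag{3}$$

We show by induction on $t$ that every node $j\ge1$ decodes $\mathbf y'_j(t,\mathbf w)$ in round $t$. If this holds in all earlier rounds, then in round $t$ every node computes the same symbols as it does in the model. Step 3 and (3) give

$$\|\tilde{\mathbf y}_j(t)-\mathbf y'_j(t,\mathbf w)\|\le(2.5\,d_j+1.1)\sqrt n=r_j\sqrt n .$$

The block $\mathbf y'_j(t,\mathbf w)$ belongs to $\mathcal S_{j,t}$, and all other points of that set are more than $2r_j\sqrt n$ from it. It is therefore the unique nearest point, which completes the induction. The destination thus holds its exact receptions from the model, and $g$ returns $\mathbf w$.

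*5) Probability of error:* Each $\|\mathbf z_j(t)\|^2$ has mean $n$ and variance $n$. By Chebyshev's inequality, it exceeds $1.21n$ with probability at most $1/(0.21^2n)<23/n$. So (3) fails with probability at most $23MN/n$. ∎

*Remark:* In [1], a layered network may also be run level by level, with each relay mapping a whole received block of length $N$ to a transmitted block. The same proof applies to such codes, with the rounds and the induction in Step 4 ordered by level.

### B. Proof of Corollary 3.2

Let $\bar d=\frac1M\sum_jd_j$, so that $\bar d\le\min(M,10\sqrt M)$. By concavity, the loss in Theorem 3.1 is at most $M\log(15\bar d+9)^2$. It remains to check that $(15\bar d+9)^2\le2^{\kappa_0}=24576M-4096$.

For $M\le4$, the left side is at most $69^2<20480$. For $M\ge5$, it is at most $22500M+2700\sqrt M+81$. This suffices because $2076M-2700\sqrt M\ge4177$ for $M\ge5$.

Finally, $M\le100$ implies $M^2\le10M^{3/2}$, so every such network meets the bound on the number of links. ∎

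## V. The size of the loss: proof of Theorem 3.3

This section is not needed for Theorem 3.1. The model rounds each link separately, and we show that the rounding errors can carry information that the Gaussian network cannot.

*1) The network:* Take integers $A,B\ge1$. The relays are $a_1,\dots,a_A$ and $b_1,\dots,b_B$, so $M=A+B+1$. Put $Q=A2^B$, and choose an integer $p$ with $2^p\ge Q^B$. For all $i$ and $k$, the links and gains are

$$0\xrightarrow{\ 2^p\ }a_i\xrightarrow{\ 2^k\ }b_k\xrightarrow{\ 2^p\ }M .$$

Since $p\ge B$, the inputs have $p$ bits of precision. A link of gain $2^p$ therefore involves no rounding.

*2) A code for the model:* The gains are real, so the real and imaginary parts form two separate copies of one network. We describe the real copy.

The message is $u\in\{0,\dots,A\}^B$. Since $(A+1)^B\le Q^B\le2^p$, the source conveys it to every $a_i$ in one symbol. Relay $a_i$ then sends

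$$x_i=\sum_{l:\ u_l\ge i}2^{-l}.$$

Relay $b_k$ receives

$$s_k=\sum_{i=1}^A\lfloor2^kx_i\rfloor=\sum_{l=1}^k2^{k-l}u_l<Q,$$

and sends the valid input $2^{-p}Q^{k-1}s_k$. The destination receives $\sum_kQ^{k-1}s_k$ and reads off the $s_k$ as base-$Q$ digits. It recovers $u_k=s_k-2s_{k-1}$, with $s_0=0$.

Sending a new message at each of the first $N-2$ times, in both copies, gives a zero-error code of rate

$$R=(1-2/N)\cdot2B\log(A+1).$$

*3) The Gaussian capacity:* The cut-set bound [11, Ch. 18–19] states that, for any set $\Omega$ of nodes containing the source but not the destination, the capacity $C$ is at most $\max I(X_\Omega;Y_{\Omega^c}\mid X_{\Omega^c})$. The maximum is over joint input distributions that meet the power constraints.

Take $\Omega=\{0,a_1,\dots,a_A\}$. Given $X_{\Omega^c}$, the destination observes only independent noise. Relay $b_k$ observes $2^kS$ plus noise, where $S=\sum_iX_{a_i}$ satisfies $\mathbb E|S|^2\le A^2$. The cut is thus a Gaussian channel with one input and $B$ outputs, and

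$$C\le\log\Big(1+A^2\sum_{k=1}^B4^k\Big)\le2\log A+2B+2 .$$

*4) The gap:* For large $N$ we have $R\ge2B\log A$, and then

$$R-C\ \ge\ 2(B-1)(\log A-1)-4. \tag{4}$$

For $M=2^{28}$ and $A=2^{24}$, the right side of (4) is

$$46\left(\tfrac{15}{16}M-2\right)-4=43.125M-96>43M,$$

whereas $\kappa_0<\log12+28+11<43$. For $A=\lceil M/\log M\rceil$ and $M\to\infty$, the right side is $(2-o(1))M\log M$. ∎

## VI. MIMO networks

Suppose each node has at most $L$ transmit and $L$ receive antennas, with unit power allowed per antenna. In the model, each link between two antennas is rounded as in Section II.

Color and decode the block at each receive antenna separately. There are at most $LM$ such antennas outside the source, and each hears at most $LM$ transmit antennas. Steps 1–5 apply with $j$ ranging over receive antennas. They give a loss of at most $2LM\log(15LM+9)$ and an error probability of at most $23LMN/n$.

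## VII. Concluding remarks

The lifting theorem follows from a greedy coloring, the pigeonhole principle and Chebyshev's inequality. Theorems 3.1 and 3.3 together show that the worst-case loss for the model of [1] is $(2+o(1))M\log M$. We have not determined the smallest $M$ at which the printed constant $\kappa_0$ fails. As in [1], the construction is not claimed to be computationally efficient.
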